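# Ideal learning by a Turing machine: What computability costs a language learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Chater and Vitányi (2007) showed that an ideal learner can acquire any computably generated language from positive evidence. Their learner is uncomputable, and they left open what can be achieved by a learner with only the computational power of the speaker. We answer this question, with no bound on the speaker's running time. First, a clock suffices. There is a probabilistic Turing machine which, given any upper bounds on the time the speaker took over past words, has expected total error $O(K\log N)$ on the first $N$ words of every $K$-bit next-word generator. Second, without a clock, computable prediction is exactly as hard as estimating in hindsight how much information the corpus contained. Third, if the source has an entropy rate, $b$ bits of innate information about it reduce the optimal worst-case excess code length to exactly $2^{-b}\log_2 d$ bits per word, where $d$ is the size of the vocabulary, however complex the language. With neither a clock nor an entropy rate, no fixed number of innate bits guarantees performance above chance. The results extend to grammaticality judgments and production.

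*Keywords:* Learnability; Language acquisition; Solomonoff induction; Computability; Entropy rate; Innate knowledge

## 1. Introduction

Children learn a language largely by hearing it. One way to ask whether this evidence could be enough is to give it to an ideal learner. Chater and Vitányi (2007) did so, using the theory of Solomonoff (1978). They took the speaker to be a Turing machine supplied with coin flips. They showed that a learner who favors short descriptions comes to predict the speaker, to avoid ungrammatical continuations, and to produce speech like the speaker's.

That learner, however, is not a Turing machine. This matters because learners grow up to be speakers, so the two should be machines of the same kind. Chater and Vitányi raised the issue in their Section 7.1. They described two extremes, one in which computational limits destroy the positive results and one in which they leave them essentially intact, and asked where the truth lies.

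The classical evidence points to the first extreme. A computable predictor that always answers is defeated by a computable speaker who says the least expected thing (Putnam, 1963; see Sterkenburg, 2026). If such a predictor learns all sequences of complexity $K$, it must itself contain about $K$ bits (Legg, 2006). Identifying arbitrary computable measures in the limit is also impossible (Bienvenu, Figueira, Monin, & Shen, 2018). Positive results for stochastic sources have therefore assumed stationarity (Ryabko, 1988) or a resource bound (Filan, Leike, & Hutter, 2016; Hirahara & Nanashima, 2023; Leshem, 2026).

We assume neither. The difficulty turns out to be that a machine searching for a good account of the corpus does not know when to stop. We determine what information removes this difficulty.

Three earlier ideas are close to ours.

- In the study of deterministic sequence prediction (Bārzdiņš & Freivalds, 1972), Podnieks (1974) allowed a predictor to fail to halt finitely often. We also allow occasional silence, without which Putnam's argument would apply.
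- Papazov and Flammarion (2025) showed that observing time bounds makes computable functions identifiable in the limit. Our Clock Theorem is a quantitative counterpart for stochastic speakers. The new obstacle is that a bound on one random run does not let the learner evaluate even the true hypothesis.
- Knowledge of a sequence's dimension has been used to end searches for short descriptions of it (Doty, 2008). There the data to be compressed are already in hand, whereas a predictor must commit itself first.

The next section, *Language learning by a machine*, sets out the framework. *The Clock Theorem* shows that elapsed time restores the ideal learner's bound up to a logarithmic factor. *The Hindsight Theorem* reduces prediction without a clock to entropy estimation, and *The value of innate information* gives the exact limits in that case. We then turn to grammaticality judgments, production, and the poverty of the stimulus. Throughout, the issue is computability. None of our learners is claimed to be efficient.

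## 2. Language learning by a machine

### 2.1. The linguistic input

The vocabulary has $d\ge2$ words. A *source* is a computable probability measure $\mu$ on infinite sequences of words. The corpus $X_1X_2\ldots$ is drawn from $\mu$, and $X^n$ denotes its first $n$ words. We write $\log$ for the logarithm to base 2 and put

$$I_n=-\log\mu(X^n).$$

The source has *entropy rate* $h$ if $I_n/n\to h$ almost surely. This does not require stationarity, and it restricts neither the size nor the running time of a program for $\mu$.

### 2.2. The learners

A *predictor* is a partial computable function taking a string $x$ to a vector $q(\cdot\mid x)$ of positive rational probabilities for the next word. It is *silent* on $x$ if it does not halt. Each prediction is a separate computation, so silence on one occasion does not block later answers. We fix an effective list $\nu_1,\nu_2,\ldots$ of all predictors, and write $\nu_e(x)$ for the product of the probabilities that $\nu_e$ gives to the successive words of $x$.

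A *randomized predictor* may also read a random tape, drawn once and independently of the corpus. A *sampler* is a probabilistic machine that outputs a word or runs forever, so its word probabilities may sum to less than one. Every predictor yields a sampler.

### 2.3. Measuring performance

Let $\mu_n=\mu(\cdot\mid X^n)$, and let $q_n$ be the learner's word probabilities at the same point. We measure error by the squared Hellinger distance

$$H_n=1-\sum_a\sqrt{\mu_n(a)q_n(a)}. \tag{1}$$

This counts silence as error. As Section 6 shows, it also controls overgeneralization and undergeneralization.

For a predictor, let $L_n$ be the sum of $-\log q_i(X_{i+1})$ over those $i<n$ at which it answers. It *learns to within* $\varepsilon$ on a given run if it is silent only finitely often and

$$\limsup_{n\to\infty}\frac{L_n-I_n}{n}\le\varepsilon. \tag{2}$$

The ideal learner attains $\varepsilon=0$. Uniform guessing attains $\varepsilon=\log d$.

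### 2.4. Standard facts

Suppose each $q_i$ is fixed before $X_{i+1}$ is drawn, and put $Q_n=\prod_{i<n}q_i(X_{i+1})$. Then $Q_n/\mu(X^n)$ is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $z$ with probability at most $1/z$. Filling silences with uniform guesses shows that, almost surely,

$$L_n\ge I_n-o(n)\quad\text{if the silences have density zero.} \tag{3}$$

One step multiplies $\sqrt{Q_n/\mu(X^n)}$ by $1-H_n$ in conditional expectation (cf. Vovk, 1987). Telescoping gives

$$\sum_{n\ge0}\mathbb E\Big[\sqrt{Q_n/\mu(X^n)}\,H_n\Big]\le1. \tag{4}$$

Every source has a total predictor $\nu_{e^*}$ with $\nu_{e^*}(x)\ge\mu(x)/4$ for all $x$. To obtain it, average $\mu$ with the uniform measure, and approximate the conditional probabilities after $x$ by rational probabilities at least $1-2^{-|x|-2}$ times as large. With Ville's inequality, this gives

$$-\log\nu_{e^*}(X^n)=I_n+O(1)\quad\text{almost surely.} \tag{5}$$

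Finally, suppose a random time $\tau$ has distribution function $F$, and $T\ge\tau$. Then, however $T$ is chosen,

$$\Pr(F(T)\le u)\le u,\qquad\text{and hence}\qquad \mathbb E\,F(T)^{-1/2}\le2. \tag{6}$$

## 3. The Clock Theorem

A transcript omits something that every listener has: a sense of how much time has passed. We now give the learner a crude form of this information.

A *next-word generator* is a probabilistic program $S$ that reads the corpus so far and uses fresh coins to produce the next word. It halts with probability one on every corpus that can arise. Every source has such a generator. Let $t_n$ be the number of steps that $S$ happens to take over word $n$. These times are random and subject to no bound.

A *clock* is a sequence of integer readings $T_1\le T_2\le\cdots$ with $T_n\ge t_n$. The learner receives $T_n$ only after word $n$. We require that the clock not foresee the corpus: given $X^n$ and $T_1,\ldots,T_n$, the next word still has law $\mu_n$. Otherwise the readings may be arbitrarily loose, uncomputable, and chosen by an adversary who has watched the speaker's coins. The total number of steps so far is one example.

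Give each binary program $s$ the weight

$$w_s=\frac{2^{-|s|}}{(|s|+1)(|s|+2)}.$$

These weights sum to one. Put $K=-\log w_S$, which is the length of the speaker's program plus a logarithmic term.

**Clock Theorem.** *There is a single sampler, reading $X^n$ and $T_1,\ldots,T_n$, such that for every next-word generator, every clock and every $N$,*

$$\mathbb E\sum_{n<N}H_n\le 2K\ln(N+3)+1. \tag{7}$$

*This holds also for a countably infinite vocabulary.*

The ideal learner's bound for $K$-bit speakers is of order $K$. No learner can improve on that order, since a program can simply contain a list of arbitrary words.

The difficulty lies in how to treat slow runs of a hypothesis. If the learner permanently discards every run that misses a clock reading, the true program can lose a constant factor of its weight at every word. If it credits all runs whenever they finish, rival programs can lie hidden and emerge one at a time to mislead it. Our learner credits late runs up to a cap. It also raises likelihoods to a small power, so that the credit still outstanding has little effect. Fractional likelihoods are familiar from Bayesian consistency theory (Walker & Hjort, 2001), and the potential in Step 2 is standard for exponential weights (Cesa-Bianchi & Lugosi, 2006).

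**Proof.** There are four steps.

*Step 1: The learner.* Let $p_s(a\mid x;t)$ be the probability that program $s$, on input $x$, outputs $a$ within $t$ steps. For finite $t$ this is a computable rational. It increases to $p_s(a\mid x;\infty)$. Write $p_{s,i}(t)=p_s(X_i\mid X^{i-1};t)$, and put

$$c_n=(n+3)^2,\qquad \eta_n=1/\ln c_n<1/2.$$

Starting from $v_{s,0}=V_{s,0}(t)=1$, define

$$v_{s,n}=V_{s,n-1}(T_n)\,p_{s,n}(T_n),\qquad V_{s,n}(t)=\min\{V_{s,n-1}(t)\,p_{s,n}(t),\ c_nv_{s,n}\}. \tag{8}$$

Thus $v_{s,n}$ is the likelihood credited to $s$ at the time of word $n$. Later computation may raise it, but only by the factor $c_n$.

The learner chooses $s$ with probability $\pi_{s,n}$ proportional to $w_sv_{s,n}^{\eta_n}$, and runs $s$ on $X^n$ without a time limit. To make this choice, it draws programs according to $w$ and accepts each with the computable probability $v_{s,n}^{\eta_n}$.

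The choice terminates almost surely. Indeed, the speaker's actual runs show that $p_{S,i}(t)>0$ for $t\ge T_i$, and so $v_{S,n}>0$ by induction.

*Step 2: Errors lower a potential.* For the analysis only, put $V_{s,n}=V_{s,n}(\infty)$. Since $V_{s,n}(t)$ is nondecreasing in $t$, Eq. (8) gives

$$v_{s,n}\le V_{s,n}\le c_nv_{s,n},\qquad V_{s,n+1}\le V_{s,n}\,p_{s,n+1}(\infty). \tag{9}$$

Let $\bar\pi_{s,n}$ be the distribution proportional to $w_sV_{s,n}^{\eta_n}$. As $c_n^{\eta_n}=\mathrm e$, we have $\pi_{s,n}\le\mathrm e\,\bar\pi_{s,n}$. Let $H_{s,n}$ be the error (1) of $p_s(\cdot\mid X^n;\infty)$. Concavity of the square root gives

$$H_n\le\sum_s\pi_{s,n}H_{s,n}\le\mathrm e\sum_s\bar\pi_{s,n}H_{s,n}. \tag{10}$$

Define

$$\Phi_n=\frac1{\eta_n}\ln\sum_sw_s\left(\frac{V_{s,n}}{\mu(X^n)}\right)^{\eta_n},$$

so that $\Phi_0=0$. Let $\mathbb E_n$ denote expectation given the first $n$ words and readings. Because $2\eta_n<1$, Jensen's inequality yields

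$$\mathbb E_n\left(\frac{p_{s,n+1}(\infty)}{\mu_n(X_{n+1})}\right)^{\eta_n}\le(1-H_{s,n})^{2\eta_n}\le1-2\eta_nH_{s,n}.$$

Power means increase with the exponent, so replacing $\eta_{n+1}$ by $\eta_n$ can only increase $\Phi_{n+1}$. Using (9), Jensen's inequality for the logarithm, and then (10), we obtain

$$\mathbb E_n\Phi_{n+1}\le\Phi_n+\frac1{\eta_n}\ln\Big(1-2\eta_n\sum_s\bar\pi_{s,n}H_{s,n}\Big)\le\Phi_n-\frac2{\mathrm e}H_n. \tag{11}$$

*Step 3: The caps cost the true program little.* Put

$$\xi_n=\sum_{i\le n}\ln\frac{p_{S,i}(\infty)}{p_{S,i}(T_n)}.$$

Given $X^n$, the distribution function of $\max_{i\le n}t_i$ is

$$F(t)=\prod_{i\le n}\frac{p_{S,i}(t)}{p_{S,i}(\infty)}.$$

Now $T_n$ is at least this maximum, and $F(T_n)=\mathrm e^{-\xi_n}$. By (6),

$$\Pr(\xi_n>z\mid X^n)\le\mathrm e^{-z}. \tag{12}$$

So the whole of the true log-likelihood that is still missing has mean at most one, however long the corpus.

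Taking the minimum with a constant cannot increase the ratio of a larger number to a smaller one. By induction on (8), for $t\ge T_n$,

$$\frac{V_{S,n}(\infty)}{V_{S,n}(t)}\le\prod_{i\le n}\frac{p_{S,i}(\infty)}{p_{S,i}(t)}.$$

Applying this at $n-1$ with $t=T_n$ gives $V_{S,n-1}\,p_{S,n}(\infty)\le\mathrm e^{\xi_n}v_{S,n}$. Hence

$$V_{S,n}\ge V_{S,n-1}\,p_{S,n}(\infty)\min\{1,c_n\mathrm e^{-\xi_n}\}.$$

Since $\prod_{i\le N}p_{S,i}(\infty)=\mu(X^N)$, Eq. (12) now gives

$$\mathbb E\ln\frac{V_{S,N}}{\mu(X^N)}\ge-\sum_{n\ge1}\mathbb E(\xi_n-\ln c_n)_+\ge-\sum_{n\ge1}\frac1{c_n}>-\frac13. \tag{13}$$

*Step 4: Combining the bounds.* Keeping only the term $s=S$ in $\Phi_N$ and using (13),

$$\mathbb E\Phi_N\ge-K\ln2\cdot\ln c_N-\tfrac13.$$

Summing (11) therefore gives

$$\mathbb E\sum_{n<N}H_n\le\frac{\mathrm e}2\Big(2K\ln2\cdot\ln(N+3)+\tfrac13\Big).$$

As $\mathrm e\ln2<2$, this implies (7). The size of the vocabulary was not used. □

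Two variants have constants exponential in $K$. The first removes the dependence on $N$. The second allows the speaker private memory between words, as the monotone machines of Chater and Vitányi do. Both are proved in Appendix A.

**Convergence Theorem.** *There is a clocked sampler with $\mathbb E\sum_{n\ge0}H_n\le2^{K+1}$ for every next-word generator and every clock. In particular, $H_n\to0$ almost surely.*

**Private Memory Theorem.** *Let $g\ge1$ be any computable, nondecreasing, unbounded integer function. There is a clocked predictor with the following property. Let the speaker $S$ be any monotone machine with random input and almost surely infinite output, and let $T_n$ be any upper bound on its total running time through word $n$. Then the predictor is almost surely silent only finitely often, and*

$$\mathbb E\sum_{n<N,\ \text{not silent}}H_n\le2^{1+K/2}g(N)^{3/2}.$$

## 4. The Hindsight Theorem

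We now remove the clock. The learner needs some other way to recognize that an account of the corpus is good enough. A natural one is an estimate of how much information the corpus contains.

An *estimator* is a partial computable function $\beta$ from strings to nonnegative rationals. We regard $\beta_i=\beta(X^i)$ as an allowance of bits for word $i$, granted after that word has been heard. Put $\beta_i=0$ where it is undefined. We say that $\beta$ *estimates $\mu$ to within $\varepsilon$* if, almost surely, it is undefined only finitely often and

$$\max_{m<n}\Big(I_n-I_m-\sum_{m<i\le n}\beta_i\Big)\le o(n), \tag{14}$$

$$\limsup_{n\to\infty}\frac1n\Big(\sum_{i\le n}\beta_i-I_n\Big)\le\varepsilon. \tag{15}$$

The first condition says that no stretch of the corpus is seriously underestimated. The second limits the total overestimate.

An estimator need say nothing about which words will occur. For example, if $\mu$ has entropy rate $h$, then any rational constant $h'\ge h$ estimates it to within $h'-h$.

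**Hindsight Theorem.** *(i) For every estimator $\beta$ and every $\delta>0$ there is a predictor which, whenever $\beta$ estimates a source to within $\varepsilon$, almost surely learns that source to within $\varepsilon+\delta$.*

*(ii) For every predictor there is an estimator which, whenever the predictor almost surely learns a source to within $\varepsilon$, estimates that source to within $\varepsilon$.*

*Consequently, for every class of sources, prediction and estimation have the same infimum of attainable worst-case errors.*

The learner in (i) satisfices in the sense of Simon (1956). It uses any hypothesis that stays within the allowance.

**Proof.** *Step 1: The learner.* Fix a small rational $\gamma>0$. Period $r$ consists of the predictions made after $n$ words, for $2^r\le n<2^{r+1}$. At the start of the period, the candidates are $\nu_1,\ldots,\nu_r$. Candidate $\nu_e$ has *block length*

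$$\ell_e=\lceil\gamma2^{r-e}\rceil.$$

The learner repeats the following until the period ends.

1. With $x$ the current corpus, run the remaining candidates in parallel until some $\nu_e$ has halted on every string $xy$ with $|y|<\ell_e$.
2. Predict the next $\ell_e$ words with $(1-\gamma)\nu_e+\gamma/d$.
3. If the code length of this block under $\nu_e$ exceeds the block's total allowance plus $\gamma\ell_e$, dismiss $\nu_e$ for the rest of the period.

The last test is decidable, since it compares a rational with a rational power of 2. To predict after $X^n$, the learner replays only the current period. A failure to halt in one period therefore has no effect on later ones.

*Step 2: Silence ends.* Consider the total predictor $\nu_{e^*}$ of Eq. (5). By (5) and (14), its code length on any block in period $r$ exceeds the allowance by at most $o(2^r)$, uniformly over blocks. Its tolerance is

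$$\gamma\ell_{e^*}\ge\gamma^22^{r-e^*},$$

a fixed fraction of $2^r$. So in all late periods it is a candidate and is never dismissed, and every search halts. The allowances are also defined in all late periods. Thus the learner is silent only finitely often.

*Step 3: Bad blocks are short.* In a completed block that passes the test, the learner's code length is at most the allowance plus $\gamma-\log(1-\gamma)$ per word.

Each candidate fails at most once per period. The failed blocks of period $r$ therefore have total length at most

$$\sum_{e\le r}\ell_e\le\gamma2^r+r.$$

Each period also has at most one unfinished block, of length at most $\gamma2^{r-1}+1$. Summing over periods, at most $3\gamma n+O(\log^2n)$ of the first $n$ words lie in failed or unfinished blocks. Each costs at most $\log(d/\gamma)$. Hence

$$L_n\le\sum_{i\le n}\beta_i+n\Big(\gamma-\log(1-\gamma)+3\gamma\log\frac d\gamma\Big)+o(n).$$

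Choose $\gamma$ so that the bracket is below $\delta$. With (15), this proves (i).

*Step 4: The converse.* Given $q$, let $\beta(xa)$ be a rational upper approximation to $-\log q(a\mid x)$, with error at most $2^{-|x|}$. Then (2) gives (15).

For (14), fill silences with uniform guesses and call the resulting code length $L'_n$. Apply Ville's inequality from word $m$ onward. It shows that

$$\sup_{n>m}\big[(I_n-I_m)-(L'_n-L'_m)\big]$$

is almost surely finite, and exceeds $2\log(m+1)$ with probability at most $(m+1)^{-2}$. When the silences are finite in number, $L'_n$ and $\sum_{i\le n}\beta_i$ differ by a bounded amount. By the Borel–Cantelli lemma, the left side of (14) is then at most $O(\log n)$. □

In particular, one number can take the place of the ideal learner's uncomputable power. For any $h$ and $\delta>0$, a single Turing machine learns every computable source of entropy rate $h$ to within $\delta$.

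## 5. The value of innate information

Suppose a learner can be born in one of $m$ states, each an arbitrary predictor. The state may be matched to the surrounding language in any way at all. Such a learner has $\log m$ bits of innate information about its particular language. How much are those bits worth?

We consider overgeneralization as well as code length. Following Chater and Vitányi, call a continuation ungrammatical if the source gives it probability zero, and put

$$\Delta_n=\sum_{a:\,\mu_n(a)=0}q_n(a).$$

The *overgeneralization rate* is $\limsup_n\frac1n\sum_{i<n}\Delta_i$.

**Innate Information Theorem.** *Let $m\ge1$, and consider all sources that have an entropy rate.*

*(i) For every $\varepsilon>(\log d)/m$ there are $m$ predictors such that each source is almost surely learned to within $\varepsilon$ by one of them.*

*(ii) Suppose a randomized predictor learns each source to within $\varepsilon$ with probability at least $p>1/(m+1)$. Then $\varepsilon\ge(\log d)/m$.*

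*(iii) Suppose that on each source, with probability at least $p>1/(m+1)$, a randomized predictor has finitely many silences and overgeneralization rate at most $\alpha$. Then $\alpha\ge(1-1/d)/m$.*

*Parts (ii) and (iii) hold even if silences are only required to have density zero.*

Choosing one of $m$ predictors at random succeeds with probability at least $1/m$, so (ii) shows that (i) is optimal. With $b$ innate bits, the infimum of attainable excess code lengths is therefore exactly

$$2^{-b}\log d\quad\text{bits per word.} \tag{16}$$

The thresholds at probabilities $1/m$ recall those found by Pitt (1989) for identification in the limit.

**Proof.** For (i), apply the Hindsight Theorem to $m$ constant estimators, taking rationals slightly above $j(\log d)/m$ for $j=1,\ldots,m$.

We prove (ii) and (iii) together. The idea is to replace the source's coin flips, a fraction $1/m$ at a time, by computable choices that the learner treats as random. Each replacement defeats a further set of random tapes. Call a run *successful* if its silences have density zero and it meets the bound $\varepsilon$, or $\alpha$. Suppose the claimed inequality fails.

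*Step 1: Levels.* For $0\le j\le m$, call a position $i$ *free at level $j$* if $(i\bmod m)<j$.

A *level-$j$ tree* over a string $\sigma$ is a finite tree of extensions of $\sigma$, with root $\sigma$ not a leaf. An internal node of length $i$ has all $d$ children if $i$ is free, and exactly one child otherwise. A random leaf is reached by choosing children uniformly.

A *level-$j$ source* prints some $\sigma$ and then branches computably in this pattern forever. Its entropy rate is $h_j=j(\log d)/m$.

*Step 2: Scores.* Fix the learner's tape. For (ii), choose a rational $\theta$ with $\varepsilon<\theta<(\log d)/m$, and put

$$G_j(x)=L(x)-h_j|x|,$$

where $L(x)$ is the learner's code length on $x$.

For (iii), choose a rational $\theta$ with $\alpha<\theta<(1-1/d)/m$. Let $G_j(x)$ be the sum of $1-q(x_{i+1}\mid x^i)$ over those $i<|x|$ that are not free at level $j$ and at which the learner answers.

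In either case, let $B_j(x)$ be the set of tapes for which $G_j(x)>\theta|x|$, and let $f_j(x)$ be its probability. Membership is witnessed by finitely many halting computations. So $f_j$ can be computably approximated from below. Three properties hold.

- (a) $B_j(x)\subseteq B_{j-1}(x)$ for $j\ge1$.
- (b) On a successful run with a level-$j$ source, the tape is outside $B_j(X^n)$ for all large $n$.
- (c) If $j\ge1$, then on almost every such run the tape is inside $B_{j-1}(X^n)$ for all large $n$.

Properties (a) and (b) follow from the definitions. For (ii), property (c) follows from (3), since $h_j-h_{j-1}>\theta$.

For (iii), consider the positions $i\equiv j-1\pmod m$ beyond $\sigma$. These contribute to $G_{j-1}$, and the next word is uniform at each of them. With silences filled by uniform guesses, each term has conditional mean $1-1/d$. By the strong law for bounded martingale differences, these terms total $(1-1/d)n/m+o(n)$. The silences change the total by $o(n)$, which gives (c).

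*Step 3: Descending through the levels.* We prove the following statement for $j=m,m-1,\ldots,0$.

> $C_j$: For every $\sigma$ and every $a<(m-j)p$, some level-$j$ tree over $\sigma$ has $\mathbb Ef_j(\text{leaf})>a$.

The statement $C_m$ is trivial. Assume $C_j$, and fix $\sigma$ and a rational $a<(m-j)p$.

Over any string, a tree as in $C_j$ can be found by search, because the required inequality is semidecidable. Start from $\sigma$, follow such a tree to a random leaf, find a tree over that leaf, and continue. This defines a computable level-$j$ source. Let $Y_r$ be the leaf reached in the $r$th tree. The tape is independent of the corpus, so

$$\Pr(\text{tape}\in B_j(Y_r))>a\qquad\text{for every }r\ge1. \tag{17}$$

Suppose $j\ge1$. The learner succeeds on this source with probability at least $p$. By (b), (c) and Fatou's lemma,

$$\liminf_r\Pr\big(\text{tape}\in B_{j-1}(Y_r)\setminus B_j(Y_r)\big)\ge p.$$

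With (a) and (17), this gives $\liminf_r\mathbb Ef_{j-1}(Y_r)\ge a+p$.

The first $r$ rounds form a finite level-$j$ tree over $\sigma$. At each of its internal nodes of length congruent to $j-1$, keep just one child, chosen uniformly and independently. The result is a level-$(j-1)$ tree. Averaged over these choices, its leaf has the law of $Y_r$. Some choice therefore has

$$\mathbb Ef_{j-1}(\text{leaf})\ge\mathbb Ef_{j-1}(Y_r).$$

Taking $a$ close to $(m-j)p$ and $r$ large proves $C_{j-1}$.

*Step 4: The contradiction.* Build the same source for $j=0$. Equation (17) and property (b) give $a+p\le1$ for every rational $a<mp$. Hence $(m+1)p\le1$, contrary to assumption. □

The entropy rate cannot be dispensed with, as the next theorem shows. Its proof is in Appendix B.

**Irregular Source Theorem.** *For every randomized predictor, every $p>0$ and every $\varepsilon<\log d$, there is a source that it learns to within $\varepsilon$ with probability less than $p$. The same holds for attaining an overgeneralization rate at most $\alpha$, for any $\alpha<1-1/d$. Both statements hold even if silences of density zero are permitted.*

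These lower bounds also cover samplers whose probability of silence tends to zero on average. Simulate such a sampler until outputs of total probability above $1-\delta$ have appeared, add $\delta$ to each entry, and normalize. The resulting predictor $q'$ satisfies

$$q/(1+d\delta)\le q'\le q+\delta.$$

It is silent only where the sampler is silent with probability at least $\delta$. Since $\delta$ is arbitrary, the same limits apply. In particular, the clock cannot be removed from the Clock Theorem.

## 6. Grammaticality judgments and language production

### 6.1. Overgeneralization and undergeneralization

By the Cauchy–Schwarz inequality, $1-H_n\le\sqrt{1-\Delta_n}$. Hence

$$\Delta_n\le2H_n. \tag{18}$$

For $f>1$, let $\Lambda_n$ be the probability that the next word is one whose probability the learner underestimates by a factor of at least $f$. This is the soft undergeneralization of Chater and Vitányi. Since $\sum_a(\sqrt{\mu_n(a)}-\sqrt{q_n(a)})^2\le2H_n$,

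$$\Lambda_n\le\frac{2H_n}{(1-f^{-1/2})^2}. \tag{19}$$

For fixed $f$, the learner of the Clock Theorem therefore makes $O(K\log N)$ expected errors of each kind. The learner of the Convergence Theorem makes finitely many.

Without a clock, suppose a predictor almost surely learns to within $\varepsilon$. Fill its silences with uniform guesses. Then

$$\sqrt{Q_n/\mu(X^n)}\,\prod_{i<n}(1-H_i)^{-1}$$

is a nonnegative martingale, and so is almost surely bounded. Taking logarithms gives

$$\limsup_n\frac1n\sum_{i<n}H_i\le\frac{\varepsilon\ln2}2. \tag{20}$$

By (18), its overgeneralization rate is at most $\varepsilon\ln2$. With $m$ innate states, the optimal rate on sources with an entropy rate thus lies between $(1-1/d)/m$ and $(\ln d)/m$.

### 6.2. Production

Treat silence as an additional outcome. The total variation distance between the learner's next output and the speaker's is then at most $\sqrt{2H_n}$.

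In the Clock Theorem the vocabulary may consist of whole sentences or conversational turns. The expected distance, averaged over $N$ turns, is then $O(\sqrt{K\log N/N})$.

A predictor without a clock can produce $\ell$ words by feeding each output back to itself. Couple it with the source one word at a time. The distance between the two continuations is at most

$$\sum_{i<\ell}\mathbb E\big[\sqrt{2H_{n+i}}\bigm|X^n\big].$$

By (20), Jensen's inequality and the reverse Fatou lemma, its expected long-run average is at most $\ell\sqrt{\varepsilon\ln2}$.

## 7. The poverty of the stimulus for a computable learner

### 7.1. Which extreme holds?

Both of the extremes described by Chater and Vitányi occur, and so does an exact compromise.

| Information available | Sources | Guarantee for a machine |
|---|---|---|
| Transcript and any fixed number of innate bits | All | No better than chance |
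| Transcript and $b$ innate bits | Those with an entropy rate | Optimal excess $2^{-b}\log d$ per word |
| Transcript and a clock | All, produced by next-word generators | Total error $O(K\log N)$ |

The case $b=0$ gives a valid poverty of the stimulus argument of an unusual kind. The transcript contains enough information, as the ideal learner shows, yet no machine can extract it from every source.

This argument does not support a rich universal grammar, however. When there is an entropy rate, an optimal use of innate bits is to record that rate, which says nothing about syntax. For a vocabulary of $2^{16}$ words, ten bits bring the excess arbitrarily close to $1/64$ of a bit per word, and the overgeneralization rate below 1.1%. A learner with a clock needs no innate information about its particular language.

### 7.2. Open questions

We do not know whether the factor $\log N$ in the Clock Theorem can be removed while keeping the bound polynomial in $K$. Nor have we determined the best dependence on $K$ for speakers with private memory.

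The results without a clock are asymptotic. Their learners may be silent for a very long time, and all our learners may compute for far longer than the speaker. How much survives under psychologically realistic limits on time and data is a separate question.

## 8. Conclusion

Learning every computable language from positive evidence does not require an uncomputable learner. It requires some way of deciding when to stop searching. Rough knowledge of elapsed time is enough, and gives an error bound within a logarithmic factor of the ideal one. Without a clock, the least attainable error in predicting the corpus equals the least attainable error in estimating, afterward, how much information it contained.

## Appendix A. Proofs of the two variants of the Clock Theorem

**Convergence Theorem.** Use the notation of Section 3. Choose $s$ with probability $\pi_{s,n}$ proportional to

$$w_s\Big(\prod_{i\le n}p_{s,i}(T_n)\Big)^{1/2},$$

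and run it on $X^n$. Put $Q_{s,n}=\prod_{i\le n}p_{s,i}(\infty)$. Keeping only the true program in the normalizing sum gives

$$\pi_{s,n}\le2^Kw_s\,\mathrm e^{\xi_n/2}\sqrt{Q_{s,n}/\mu(X^n)}.$$

Both $Q_{s,n}$ and $H_{s,n}$ depend only on $X^n$. By (12), $\mathbb E[\mathrm e^{\xi_n/2}\mid X^n]\le2$. Since $H_n\le\sum_s\pi_{s,n}H_{s,n}$, applying (4) to each $s$ gives

$$\mathbb E\sum_nH_n\le2^{K+1}\sum_sw_s=2^{K+1}.\qquad\square$$

**Private Memory Theorem.** Let $\mu_s(x;t)$ be the probability that monotone machine $s$ prints an output beginning with $x$ within $t$ steps. Put

$$M_t(x)=\sum_sw_s\mu_s(x;t).$$

This is computable for finite $t$. Take $T_0=0$.

After $X^n$, the learner searches for an $e\le g(n)$ such that $\nu_e$ halts on every prefix of $X^n$, including $X^n$ itself, and

$$\nu_e(X^n)>M_{T_n}(X^n)/g(n). \tag{A.1}$$

It predicts with the first one found.

The ratio $M_\infty(X^n)/\mu(X^n)$ is a nonnegative supermartingale, and so is almost surely bounded. Since $\nu_{e^*}\ge\mu/4$ and $g$ is unbounded, $e^*$ satisfies (A.1) for all large $n$. Hence the silences are finite in number.

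Let $\tau_n$ be the speaker's running time through word $n$. Given $X^n$, its distribution function is $t\mapsto\mu_S(X^n;t)/\mu(X^n)$. Put

$$U_n=\mu_S(X^n;T_n)/\mu(X^n).$$

By (6), $\mathbb E[U_n^{-1/2}\mid X^n]\le2$. Any $e$ satisfying (A.1) has $\nu_e(X^n)/\mu(X^n)\ge2^{-K}U_n/g(n)$.

For the analysis, extend each $\nu_e$ by uniform guesses where it is silent, and let $H_{e,n}$ be its error. Whenever the learner answers at $n<N$,

$$H_n\le2^{K/2}g(N)^{1/2}U_n^{-1/2}\sum_{e\le g(N)}\sqrt{\nu_e(X^n)/\mu(X^n)}\,H_{e,n}.$$

Take expectations, first conditionally on $X^n$, and apply (4) to each $e$. This gives the stated bound. □

## Appendix B. Proof of the Irregular Source Theorem

For the claim about code length, let the learner's score at position $i$ of a string $x$ be

$$z_i=-\log q(x_{i+1}\mid x^i),$$

and choose a rational $\theta$ with $\varepsilon<\theta<\log d$. For overgeneralization, let

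$$z_i=1-q(x_{i+1}\mid x^i),$$

and choose a rational $\theta$ with $\alpha<\theta<1-1/d$. Silent positions score zero. Define success as in Section 5, and suppose that it has probability at least $p$ on every source.

For a prefix $\sigma$ of $x$, say that a tape is *caught on* $(\sigma,x)$ if, for some $n$ with $|\sigma|<n\le|x|$,

$$\sum_{|\sigma|\le i<n}z_i>\theta n+|\sigma|\log d.$$

The probability $c(\sigma,x)$ of this event can be computably approximated from below. Put

$$a^*=\inf_\sigma\sup_xc(\sigma,x),$$

and fix a rational $a$ with $a^*-p/2<a<a^*$.

Take any $\sigma$, and define a source that begins by printing $y_1=\sigma$. In round $r$ it does the following.

1. It searches for an extension $x_r$ of $y_r$ with $c(y_r,x_r)>a$.
2. It prints the remainder of $x_r$.
3. It prints $(|x_r|+1)^2$ uniformly random words, reaching $y_{r+1}$.

Every search halts because $a<a^*$, so this source is computable.

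The words between $y_r$ and $x_r$ are forced, and $I_n\le|y_r|\log d$ there. If the tape is caught on $(y_r,x_r)$, then at some $n>|y_r|$ its excess code length, or its total overgeneralization, exceeds $\theta n$. A successful run is therefore caught on only finitely many of the pairs $(y_r,x_r)$.

On the other hand, the last random stretch makes up a fraction tending to one of $y_{r+1}$. Apply (3) in the first case, and the strong law for bounded martingale differences in the second. They show that almost every successful run is caught on $(\sigma,y_{r+1})$ for all large $r$.

Scores are nonnegative, so a tape caught on $(y_r,x_r)$ is also caught on $(\sigma,y_{r+1})$. The former event has probability greater than $a$. By the preceding two paragraphs and Fatou's lemma, the latter occurs without the former with probability at least $p-o(1)$. Thus

$$\sup_xc(\sigma,x)\ge\liminf_r\mathbb E\,c(\sigma,y_{r+1})\ge a+p>a^*+p/2.$$

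This holds for every $\sigma$, which contradicts the definition of $a^*$. □

## References

Bārzdiņš, J., & Freivalds, R. (1972). On the prediction of general recursive functions. *Soviet Mathematics Doklady*, *13*, 1224–1228.

Bienvenu, L., Figueira, S., Monin, B., & Shen, A. (2018). Algorithmic identification of probabilities is hard. *Journal of Computer and System Sciences*, *95*, 98–108.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge: Cambridge University Press.

Chater, N., & Vitányi, P. (2007). 'Ideal learning' of natural language: Positive results about learning from positive evidence. *Journal of Mathematical Psychology*, *51*, 135–163.

Doty, D. (2008). Dimension extractors and optimal decompression. *Theory of Computing Systems*, *43*, 425–463.

Filan, D., Leike, J., & Hutter, M. (2016). Loss bounds and time complexity for speed priors. In *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*.

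Hirahara, S., & Nanashima, M. (2023). Learning in Pessiland via inductive inference. In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

Legg, S. (2006). Is there an elegant universal theory of prediction? In *Proceedings of the 17th International Conference on Algorithmic Learning Theory*.

Leshem, A. (2026). Universal individual-sequence prediction with a primitive-recursive superpredictor. arXiv:2607.25712.

Papazov, H., & Flammarion, N. (2025). Learning algorithms in the limit. In *Proceedings of the 38th Conference on Learning Theory*.

Pitt, L. (1989). Probabilistic inductive inference. *Journal of the ACM*, *36*, 383–433.

Podnieks, K. (1974). Comparing various concepts of function prediction, Part 1. In *Theory of algorithms and programs*. Riga: Latvian State University.

Putnam, H. (1963). 'Degree of confirmation' and inductive logic. In P. A. Schilpp (Ed.), *The philosophy of Rudolf Carnap*. La Salle, IL: Open Court.

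Ryabko, B. (1988). Prediction of random sequences and universal coding. *Problems of Information Transmission*, *24*, 87–96.

Simon, H. A. (1956). Rational choice and the structure of the environment. *Psychological Review*, *63*, 129–138.

Solomonoff, R. J. (1978). Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, *24*, 422–432.

Sterkenburg, T. F. (2026). Solomonoff induction. arXiv:2603.20274.

Vovk, V. (1987). On a randomness criterion. *Soviet Mathematics Doklady*, *35*, 656–660.

Walker, S., & Hjort, N. L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society, Series B*, *63*, 811–821.
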